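\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\bf Convergence of the Gauss--Seidel iteration for generalized absolute value equations beyond $H$-matrices, with optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo et al.\ proved that the generalized Gauss--Seidel method for $Ax-B|x|=b$ converges if $A$ has a positive diagonal and $\langle A\rangle-|B|$ is an $M$-matrix. We extend this to a family of sufficient conditions indexed by $m\ge2$. Suppose that, after a positive row scaling, $A=S+E$, where $S$ is symmetric positive semidefinite of factor width at most $m$ and $E$ has a positive diagonal. If $\langle E\rangle-|B|$ with its diagonal multiplied by $\sin(\pi/m)$ is positive definite, then the method converges linearly to the unique solution, for every $b$ and every initial vector. The earlier theorem is the case $m=2$, $S=0$, and the constant $\sin(\pi/m)$ is optimal for every $m$. For symmetric positive definite $A$ of order $n\ge2$, we also find the largest $c_n$ such that $\|B\|_2<c_n\lambda_{\min}(A)$ guarantees convergence. It equals $\sin(\pi/n)$ for $n\ge7$. Finally, a norm condition of Luo et al.\ is corrected and extended.
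\end{abstract}

\section{Introduction}
Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, we study the generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
in which the absolute value is taken entry by entry. This system was investigated by Rohn \cite{rohn2004}. It includes the linear complementarity problem (LCP) and is NP-hard in general \cite{mang2007}. For $B=I$ one speaks of absolute value equations (AVEs).

The generalized Gauss--Seidel (GGS) method solves the $i$th equation exactly for the $i$th unknown, for $i=1,\dots,n$ in turn. It was introduced for AVEs by Edalatpour et al.\ \cite{edhs2017} and for GAVEs by Luo et al.\ \cite{llcc2025}. By \cite[Theorem~3.2]{llcc2025}, it converges to the unique solution of \eqref{eq:gave} if
\begin{equation}\label{eq:old}
a_{ii}>|b_{ii}|\ \text{ for all } i,\qquad \langle A\rangle-|B|\ \text{ is an $M$-matrix},
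\end{equation}
where $\langle A\rangle$ is the comparison matrix of $A$. A second condition, in the infinity norm, is stated in \cite[Theorem~3.1]{llcc2025}. Earlier, Mezzadri and Galligani \cite{mega2019} had analyzed a Gauss--Seidel method for the equivalent horizontal LCP under diagonal dominance assumptions. For the LCP, the GGS method is the projected Gauss--Seidel method, which converges for $H$-matrices with positive diagonal \cite{ahn1981}.

Another group of results relies on symmetry. It includes the Ostrowski--Reich theorem for linear systems \cite{varg1962}, Cryer's theorem for the symmetric positive definite LCP \cite{crye1971}, and block coordinate descent for symmetric AVEs \cite{llcw2024}. These results need no diagonal dominance, but they use an energy function that is not available for a general $B$. The recent coordinate methods for AVEs in \cite{chxi2026,waxi2026} use different update rules.

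Our main result, Theorem~\ref{thm:main}, contains both \eqref{eq:old} and the symmetric positive definite case, and covers a range of problems that are of neither type. A matrix has \emph{factor width} at most $m$ if it is a sum of matrices $vv^\top$ in which each $v$ has at most $m$ nonzero entries \cite{bcpt2005}. We show that $A$ may contain an arbitrarily large summand of this kind, provided the remaining part satisfies a dominance condition with the factor $\sin(\pi/m)$. This factor depends neither on $n$ nor on the ordering of the unknowns, and it cannot be increased for any $m$ (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:norm} is the corresponding result in the spectral norm, with the optimal constant in every dimension. Theorem~\ref{thm:lp} is a more elementary complement. It covers strict column diagonal dominance and a corrected form of \cite[Theorem~3.1]{llcc2025}, which is false as printed. All these conditions are sufficient. Optimality refers to the constants, and we do not claim necessity for a general pair $(A,B)$.

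The main idea is to test the error equation against a fractional difference of the error, of order $1-2/m$. Order $0$ corresponds to a dominance argument and order $1$ to the energy argument. Such test sequences are instances of the multipliers of Zames and Falb \cite{zafa1968} and Willems and Brockett \cite{wibr1968}. We also use the contraction property of Dirichlet forms \cite{bede1958} and the circulant technique that Mathias \cite{math1993} applied to triangular truncation. Our extremal examples are built from the matrices $I+t\one\one^\top$, on which cyclic coordinate descent is known to be slow \cite{suye2021}.

Section~\ref{sec:pre} collects notation and auxiliary facts. The convergence theorems and their optimality are proved in Section~\ref{sec:ggs}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The following notation is used throughout.
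\begin{itemize}
\item Absolute values and inequalities are entrywise. We put $x_+=\max(x,0)$ and $x_-=\min(x,0)$. The vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm.
\item We write $X=D_X-L_X-U_X$ with $D_X$ diagonal, $L_X$ strictly lower triangular and $U_X$ strictly upper triangular. The notation $D_A>|D_B|$ means $a_{ii}>|b_{ii}|$ for all $i$.
\item $M_X=D_X-L_X$, and $X_z=M_X-zU_X$ for $z\in\mathbb{C}$. Thus $X_z$ is $X$ with the entries above the diagonal multiplied by $z$.
\item $[X]_\sigma=\sigma D_X-|L_X|-|U_X|$ and $[X]=[X]_1$. The comparison matrix $\langle X\rangle=|D_X|-|L_X|-|U_X|$ equals $[X]$ when $D_X\ge0$.
\item $\Pi$ is the cyclic shift: $\Pi_{ij}=1$ if $i-j\equiv1\pmod n$, and $\Pi_{ij}=0$ otherwise.
\end{itemize}

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. If $\langle X\rangle$ is an $M$-matrix, $X$ is an $H$-matrix. A real matrix $X$, not necessarily symmetric, is \emph{positive definite} if $x^\top Xx>0$ for all real $x\ne0$.

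Let $\mathcal F_m$ denote the set of $n\times n$ matrices of factor width at most $m$, including $0$. It contains every matrix assembled from symmetric positive semidefinite element matrices of order at most $m$. For $m\ge n$ it consists of all symmetric positive semidefinite matrices.

\begin{lem}[\cite{wush2021}]\label{lem:unique}
If $A-BD$ is nonsingular for every diagonal $D$ with $|D|\le I$, then \eqref{eq:gave} has exactly one solution for every $b$.
\end{lem}

\begin{lem}[{\cite[Chapter~6, Theorem~2.3]{bepl1994}}]\label{lem:M}
A $Z$-matrix $X$ is an $M$-matrix if and only if $WX$ is positive definite for some positive diagonal matrix $W$.
\end{lem}

\begin{lem}[cf.\ \cite{math1993}]\label{lem:circ}
For $\zeta\ne0$ let $f(\zeta)=(\zeta^{-1},\dots,\zeta^{-n})^\top$.
\begin{enumerate}
\item[(i)] If $X=p(\Pi)$ for a polynomial $p$ of degree less than $n$, and $z=\zeta^n$, then $X_zf(\zeta)=p(\zeta)f(\zeta)$.
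\item[(ii)] Let $J=\one\one^\top\in\R^{n\times n}$ and $z=\ee^{2\ii\beta}$ with $0<\beta<\pi$. Put $\beta_l=(\beta+l\pi)/n$ and $f_l=f(\ee^{2\ii\beta_l})$. Then $f_0,\dots,f_{n-1}$ are orthogonal and
\begin{equation}\label{eq:J}
J_z=\frac1n\sum_{l=0}^{n-1}\tau_lf_lf_l^*,\qquad
\tau_l=\frac{1-z}{1-\ee^{2\ii\beta_l}}=\frac{\sin\beta}{\sin\beta_l}\,\ee^{\ii(\beta-\beta_l)}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
If $p(\zeta)=\sum_lp_l\zeta^l$, the $i$th entry of $X_zf(\zeta)$ is
$\sum_{j\le i}p_{i-j}\zeta^{-j}+\sum_{j>i}p_{i-j+n}\zeta^{n-j}=\zeta^{-i}p(\zeta)$.
For (ii), apply (i) with $p(\zeta)=1+\zeta+\dots+\zeta^{n-1}$ to the $n$ roots of $\zeta^n=z$. The corresponding vectors $f_l$ are orthogonal and have norm $\sqrt n$.
\end{proof}

\section{Convergence of the GGS method for GAVEs}\label{sec:ggs}
Put $P=A-B$ and $Q=A+B$, so that $Ax-B|x|=Px_++Qx_-$. The GGS iteration of \cite{llcc2025} can be written as
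\begin{equation}\label{eq:ggs}
M_Px^{(k)}_++M_Qx^{(k)}_-=U_Px^{(k-1)}_++U_Qx^{(k-1)}_-+b,\qquad k=1,2,\ldots.
\end{equation}
If $D_A>|D_B|$, then $p_{ii},q_{ii}>0$. Forward substitution then determines $x^{(k)}$ uniquely, as a Lipschitz function of $x^{(k-1)}$ with a constant independent of $b$.

We say that the GGS method is \emph{linearly convergent} for $(A,B)$ if \eqref{eq:gave} has a unique solution $x^*$ for every $b$, and there are $C>0$ and $\theta\in(0,1)$, independent of $b$ and $x^{(0)}$, such that
$$
\|x^{(k)}-x^*\|\le C\theta^k\|x^{(0)}-x^*\|,\qquad k\ge0.
$$
We say that it \emph{fails} if, for some $b$, there are a solution of \eqref{eq:gave} and a sequence \eqref{eq:ggs} that does not converge to it.

We begin with the fractional difference. Fix an integer $m\ge2$ and a number $\varepsilon>0$, and put
\begin{equation}\label{eq:nu}
\sigma=\sin\frac\pi m,\qquad \alpha=1-\frac2m,\qquad
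\nu(z)=\varepsilon+(1-z)^\alpha=1+\varepsilon-\sum_{l\ge1}h_lz^l\quad(|z|\le1).
\end{equation}
Here the principal branch is used and $(1-z)^0\equiv1$. Since $0\le\alpha<1$, the coefficients $h_l=(-1)^{l-1}\binom\alpha l$ are nonnegative and have sum at most $1$. Let $h_0=1+\varepsilon-\sum_{l\ge1}h_l\ge\varepsilon$.

For $z=\ee^{2\ii\beta}$ with $0<\beta<\pi$, the argument of $(1-z)^\alpha$ is $\alpha(\beta-\pi/2)$. Adding $\varepsilon$ does not increase the modulus of the argument, and $\cos(\alpha\pi/2)=\sigma$. Hence
\begin{equation}\label{eq:sector}
\re\nu(z)\ge|\nu(z)|\cos\bigl(\alpha(\tfrac\pi2-\beta)\bigr)\ge\sigma|\nu(z)|,
\qquad \re\nu(z)\ge\sigma|1-z|^\alpha .
\end{equation}

Let $\ell^1$ be the space of absolutely summable real sequences $a=(a^{(k)})_{k\in\mathbb Z}$. For $a\in\ell^1$ and a bounded sequence $c$, write $(a,c)=\sum_ka^{(k)}c^{(k)}$ and $\hat a(z)=\sum_ka^{(k)}z^k$. Define
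$$
(\nabla a)^{(k)}=h_0a^{(k)}+\sum_{l\ge1}h_l\bigl(a^{(k)}-a^{(k-l)}\bigr),
$$
so that $\nabla a\in\ell^1$ and $\widehat{\nabla a}=\nu\hat a$. With $\int$ denoting the mean over $|z|=1$, Parseval's identity gives
\begin{equation}\label{eq:energy}
\|a\|_\nu^2:=(\nabla a,a)=\int|\hat a|^2\re\nu
=h_0\sum_k(a^{(k)})^2+\frac12\sum_{l\ge1}h_l\sum_k\bigl(a^{(k)}-a^{(k-l)}\bigr)^2 .
\end{equation}
This norm is invariant under shifts of $a$. In the next lemma, (ii) is the contraction property of \cite{bede1958}, and (iii) is a form of the inequality in \cite{wibr1968,zafa1968}.

\begin{lem}\label{lem:three}
Let $\varphi,g:\R\to\R$ be continuous, with $\varphi$ nondecreasing and $\varphi(0)=g(0)=0$. Let $e$ be a bounded real sequence such that $\varphi(e)\in\ell^1$, where functions act term by term.
\begin{enumerate}
\item[(i)] $|(\nabla a,c)|\le\sigma^{-1}\|a\|_\nu\|c\|_\nu$ for all $a,c\in\ell^1$.
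\item[(ii)] If $|g(t)-g(s)|\le\lambda|\varphi(t)-\varphi(s)|$ for all $s,t$, then $g(e)\in\ell^1$ and $\|g(e)\|_\nu\le\lambda\|\varphi(e)\|_\nu$.
\item[(iii)] If $g$ is nondecreasing, then $(\nabla\varphi(e),g(e))\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:sector}, $|(\nabla a,c)|\le\int|\nu||\hat a||\hat c|\le\sigma^{-1}\int|\hat a||\hat c|\re\nu$, and the Cauchy--Schwarz inequality gives (i). Part (ii) follows from the last expression in \eqref{eq:energy}.

For (iii), let $G(t)=\int_0^tg\,d\varphi$. By monotonicity,
$$
0\le G(t)\le g(t)\varphi(t),\qquad g(t)\bigl(\varphi(t)-\varphi(s)\bigr)\ge G(t)-G(s).
$$
The first inequalities show that $G(e)\in\ell^1$ and that the term with $h_0$ is nonnegative. For each $l\ge1$, the second gives
$$
\sum_kg(e^{(k)})\bigl(\varphi(e^{(k)})-\varphi(e^{(k-l)})\bigr)\ge\sum_k\bigl(G(e^{(k)})-G(e^{(k-l)})\bigr)=0 .
$$
Multiplying by $h_l$ and summing proves (iii).
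\end{proof}

The next lemma is the reason for the choice $\alpha=1-2/m$.

\begin{lem}\label{lem:S}
Let $S\in\mathcal F_m$, $\xi\in\mathbb C^n$, $|z|=1$ and $z\ne1$. Then
\begin{equation}\label{eq:key}
\re\Bigl(\overline{(1-z)^\alpha}\;\xi^*S_z\xi\Bigr)\ge0,
\end{equation}
and
\begin{equation}\label{eq:key2}
\re\Bigl(\overline{\nu(z)}\;\xi^*S_z\xi\Bigr)\ge-\frac{2\varepsilon}{\sigma}\|U_S\|\,\|\xi\|^2\re\nu(z).
\end{equation}
\end{lem}

\begin{proof}
By linearity it suffices to prove \eqref{eq:key} for $S=vv^\top$, where $v$ has at most $m$ nonzero entries. List the numbers $v_j\xi_j$ with $v_j\ne0$ in order of increasing $j$, and append zeros to obtain $\xi'\in\mathbb C^m$. Then $\xi^*S_z\xi=\xi'^*J_z\xi'$ with $J$ of order $m$. By \eqref{eq:J}, this is a nonnegative combination of $\tau_0,\dots,\tau_{m-1}$. The number $\overline{(1-z)^\alpha}\,\tau_l$ has argument
$$
\alpha\Bigl(\frac\pi2-\beta\Bigr)+\beta-\frac{\beta+l\pi}m
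=\frac\pi2-\frac{(l+1)\pi-\beta}{m}\in\Bigl(-\frac\pi2,\frac\pi2\Bigr),
$$
which proves \eqref{eq:key}.

Next, $S_z=S+(1-z)U_S$ and $S$ is positive semidefinite, so $\re\xi^*S_z\xi\ge-|1-z|\,\|U_S\|\,\|\xi\|^2$. By \eqref{eq:sector}, $|1-z|\le2|1-z|^\alpha\le2\sigma^{-1}\re\nu(z)$. Multiplying by $\varepsilon$ and adding \eqref{eq:key} gives \eqref{eq:key2}.
\end{proof}

We now set up the error equation. Let $W=\diag(w_i)$ be a positive diagonal matrix, and let $\Lambda_1=\diag(\lambda_{1j})$ and $\Lambda_2=\diag(\lambda_{2j})$ be nonnegative. Given $x^*\in\R^n$, define the nondecreasing $1$-Lipschitz functions
$$
u_j(t)=(x_j^*+t)_+-(x^*_j)_+,\qquad v_j(t)=(x_j^*+t)_--(x^*_j)_-,
$$
whose sum is $t$, and put
$$
\varphi_j=\lambda_{1j}u_j+\lambda_{2j}v_j,\qquad g_{ij}=w_i(p_{ij}u_j+q_{ij}v_j).
$$
With a sequence $(e^{(k)})_{k\in\mathbb Z}$ in $\R^n$ we associate
\begin{equation}\label{eq:yr}
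y_j^{(k)}=\varphi_j(e_j^{(k)}),\qquad
r_i^{(k)}=\sum_{j\le i}g_{ij}(e_j^{(k)})+\sum_{j>i}g_{ij}(e_j^{(k-1)}).
\end{equation}
If $x^*$ solves \eqref{eq:gave} and $e^{(k)}=x^{(k)}-x^*$, then \eqref{eq:ggs} says that $r^{(k)}=0$ for $k\ge1$.

\begin{lem}\label{lem:coercive}
Let $D_A>|D_B|$, and let \eqref{eq:gave} be uniquely solvable for every $b$. Suppose that there are $c_0,\gamma>0$ such that, for every $x^*\in\R^n$,
\begin{enumerate}
\item[(a)] $|g_{ij}(t)|\le c_0|\varphi_j(t)|$ for all $i\ne j$ and $t\in\R$;
\item[(b)] $\sum_i(\nabla y_i,r_i)\ge\gamma\sum_i\|y_i\|_\nu^2$ for every bounded sequence $e$ with $y_1,\dots,y_n\in\ell^1$.
\end{enumerate}
Then the GGS method is linearly convergent.
\end{lem}

\begin{proof}
Let $x^*$ be the solution and fix $T\ge1$. The constants below are independent of $T$, $b$ and $x^{(0)}$. Put $e^{(k)}=0$ for $k<0$ and $e^{(k)}=x^{(k)}-x^*$ for $0\le k\le T$. This defines $y^{(k)}$ for $k\le T$. We continue $y$ by the recursion
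$$
y^{(k)}=\frac1{1+\varepsilon}\sum_{l\ge1}h_ly^{(k-l)},\qquad k>T,
$$
which makes $(\nabla y_j)^{(k)}=0$ for $k>T$. For every $T'>T$,
$$
\sum_{k=T+1}^{T'}|y_j^{(k)}|\le\frac1{1+\varepsilon}\sum_{k=0}^{T'}|y_j^{(k)}|,
$$
so $y_j\in\ell^1$. Let $I_j$ be the smallest interval containing $0,e_j^{(0)},\dots,e_j^{(T)}$. Each new value $y_j^{(k)}$ is a convex combination of $0$ and earlier values, so it lies in the interval $\varphi_j(I_j)$. For $k>T$ we can therefore choose $e_j^{(k)}\in I_j$ with $\varphi_j(e_j^{(k)})=y_j^{(k)}$.

Apply (b) to this bounded sequence. The sequences $\nabla y_i$ vanish for $k<0$ and $k>T$, and $r^{(k)}=0$ for $1\le k\le T$. Only $k=0$ contributes, and \eqref{eq:energy} gives
$$
\gamma\varepsilon\sum_{k=0}^T\|y^{(k)}\|^2\le(1+\varepsilon)\,(y^{(0)})^\top r^{(0)}\le c_1\|e^{(0)}\|^2 .
$$
We have $|g_{ii}(t)|\ge w_i(a_{ii}-|b_{ii}|)|t|$. Together with (a) and $r^{(k)}=0$, this yields $\|e^{(k)}\|\le c_2(\|y^{(k)}\|+\|y^{(k-1)}\|)$ for $1\le k\le T$. As $T$ is arbitrary, there is $c>1$ with
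$$
\sum_{k\ge0}\|x^{(k)}-x^*\|^2\le c\,\|x^{(0)}-x^*\|^2 .
$$
Let $\Sigma_k=\sum_{l\ge k}\|x^{(l)}-x^*\|^2$. Restarting the iteration at $x^{(k)}$ gives $\Sigma_k\le c(\Sigma_k-\Sigma_{k+1})$. Hence $\|x^{(k)}-x^*\|^2\le\Sigma_k\le c(1-1/c)^k\|x^{(0)}-x^*\|^2$.
\end{proof}

We can now prove the main theorem. Its simplest form, with $\Lambda_1=\Lambda_2=I$, is Corollary~\ref{cor:main}.

\begin{thm}\label{thm:main}
Let $D_A>|D_B|$, let $m\ge2$ be an integer, and put $\sigma=\sin(\pi/m)$. Suppose that there are $S\in\mathcal F_m$, a positive diagonal matrix $W$, nonnegative diagonal matrices $\Lambda_1,\Lambda_2$ and a $Z$-matrix $Z$ such that
\begin{equation}\label{eq:hyp}
[W(A-B)-S\Lambda_1]\ge Z\Lambda_1,\qquad [W(A+B)-S\Lambda_2]\ge Z\Lambda_2,
\end{equation}
and $[Z]_\sigma$ is positive definite. Then the GGS method is linearly convergent.
\end{thm}

\begin{proof}
Put $\tilde P=WP-S\Lambda_1$ and $\tilde Q=WQ-S\Lambda_2$. The diagonal of $Z$ is positive, and \eqref{eq:hyp} says that
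\begin{equation}\label{eq:entries}
\tilde p_{jj}\ge Z_{jj}\lambda_{1j},\quad \tilde q_{jj}\ge Z_{jj}\lambda_{2j},\quad
|\tilde p_{ij}|\le|Z_{ij}|\lambda_{1j},\quad|\tilde q_{ij}|\le|Z_{ij}|\lambda_{2j}\quad(i\ne j).
\end{equation}

We first prove unique solvability. Let $(A-BD)x=0$ with $D$ diagonal and $|D|\le I$. The vectors $u=\frac12(I+D)x$ and $v=\frac12(I-D)x$ satisfy $Pu+Qv=0$ and $u_jv_j\ge0$. For $y=\Lambda_1u+\Lambda_2v$ we have $|y|=\Lambda_1|u|+\Lambda_2|v|$, and
$$
0=y^\top Sy+y^\top(\tilde Pu+\tilde Qv)\ge|y|^\top\bigl([\tilde P]|u|+[\tilde Q]|v|\bigr)
\ge|y|^\top Z|y|\ge|y|^\top[Z]_\sigma|y| .
$$
Thus $y=0$, and so $\Lambda_1u=\Lambda_2v=0$. If $u_j\ne0$, then $\lambda_{1j}=0$, and \eqref{eq:entries} gives $p_{ij}=0$ for all $i\ne j$. Hence $Pu=D_Pu$, and likewise $Qv=D_Qv$. Now $p_{jj}u_j+q_{jj}v_j=0$ and $u_jv_j\ge0$ force $u=v=0$. So $x=0$, and Lemma~\ref{lem:unique} applies.

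It remains to verify (a) and (b) in Lemma~\ref{lem:coercive}. Returning to the functions $u_j,v_j$ defined above, write
$$
g_{ij}=s_{ij}\varphi_j+\tilde g_{ij},\qquad \tilde g_{ij}=\tilde p_{ij}u_j+\tilde q_{ij}v_j .
$$
Since $u_j$ and $v_j$ are nondecreasing, \eqref{eq:entries} shows that $\tilde g_{jj}-Z_{jj}\varphi_j$ is nondecreasing and that
\begin{equation}\label{eq:lip}
|\tilde g_{ij}(t)-\tilde g_{ij}(s)|\le|Z_{ij}|\,|\varphi_j(t)-\varphi_j(s)|\qquad(i\ne j).
\end{equation}
Taking $s=0$ gives (a).

For (b), let $\mu_j=\|y_j\|_\nu$ and $\mu=(\mu_1,\dots,\mu_n)^\top$. We split $\sum_i(\nabla y_i,r_i)$ into three kinds of terms. By Parseval's identity and \eqref{eq:key2}, the terms $s_{ij}\varphi_j$ together contribute
$$
\int\re\bigl(\bar\nu\,\hat y^*S_z\hat y\bigr)\ge-\frac{2\varepsilon}\sigma\|U_S\|\,\|\mu\|^2 .
$$
By Lemma~\ref{lem:three}(iii), the term $\tilde g_{jj}$ contributes at least $Z_{jj}\mu_j^2$. For $i\ne j$, the term $\tilde g_{ij}$ contributes $(\nabla y_i,c)$, where $c$ is $\tilde g_{ij}(e_j)$ or its shift. By \eqref{eq:lip} and Lemma~\ref{lem:three}(i),(ii), this is at least $-\sigma^{-1}|Z_{ij}|\mu_i\mu_j$. Altogether,
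$$
\sum_i(\nabla y_i,r_i)\ge\frac1\sigma\Bigl(\mu^\top[Z]_\sigma\,\mu-2\varepsilon\|U_S\|\,\|\mu\|^2\Bigr).
$$
Since $[Z]_\sigma$ is positive definite, (b) holds for all sufficiently small $\varepsilon$, with $\gamma$ independent of $x^*$.
\end{proof}

\begin{cor}\label{cor:main}
Let $m\ge2$, let $S\in\mathcal F_m$, let $W$ be a positive diagonal matrix, and put $Z=[WA-S]-W|B|$. If $[Z]_{\sin(\pi/m)}$ is positive definite, then $D_A>|D_B|$ and the GGS method is linearly convergent.
\end{cor}

\begin{proof}
We have $w_j(a_{jj}-|b_{jj}|)=Z_{jj}+s_{jj}>0$, and \eqref{eq:hyp} holds with $\Lambda_1=\Lambda_2=I$.
\end{proof}

\begin{rem}
Take $m=2$ and $S=0$. By Lemma~\ref{lem:M}, a suitable $W$ exists exactly when \eqref{eq:old} holds, so \cite[Theorem~3.2]{llcc2025} is a special case. At the other end, let $A$ be symmetric, $B$ diagonal and $\lambda=\lambda_{\min}(A-|B|)>0$. Then $m=\max(n,2)$, $W=I$ and $S=A-|B|-\lambda I$ give $Z=\lambda I$, so the symmetric case is included as well. The hypotheses are invariant under simultaneous permutations of rows and columns, and therefore give convergence for every fixed ordering.
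\end{rem}

To show that the constant is optimal, we use the following observation.

\begin{lem}\label{lem:fail}
If $D_A>|D_B|$ and $P_z$ is singular for some $|z|=1$, then the GGS method fails.
\end{lem}

\begin{proof}
Let $P_z\xi=0$ with $\|\xi\|_\infty=1$, and let $b=2P\one$, so that $2\one$ solves \eqref{eq:gave}. The sequences $2\one+\re(z^{-k}\xi)$ and $2\one+\im(z^{-k}\xi)$ are positive and satisfy \eqref{eq:ggs}. They cannot both converge to $2\one$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $m\ge2$ and $\sigma'>\sin(\pi/m)$. There are $n\ge2$, $S\in\mathcal F_m$ and $0<\rho<\sigma'$ such that the GGS method fails for $A=I+S$ and $B=\rho\Pi$. Consequently, $\sin(\pi/m)$ cannot be replaced by $\sigma'$ in Theorem~\ref{thm:main} or Corollary~\ref{cor:main}.
\end{thm}

\begin{proof}
The second assertion follows from the first, because $W=I$ gives $[Z]_{\sigma'}=\sigma'I-\rho\Pi$, which is positive definite. For $m=2$, take $n=2$, $S=0$ and $\rho=1$, and apply Lemma~\ref{lem:fail} with $z=1$.

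Let $m\ge3$. Choose $\psi<\pi/m$ so close to $\pi/m$ that $\chi=(m-1)\psi$ satisfies $\pi/2<\chi<\pi$ and $\sin\chi<\sigma'$. Put
$$
\tau=\sum_{l=0}^{m-1}\ee^{2\ii l\psi}=\frac{\sin m\psi}{\sin\psi}\,\ee^{\ii\chi}=|\tau|\ee^{\ii\chi}.
$$
For $0<\eta<\chi$, the identity $\sin(\chi-\eta)+\ee^{\ii\chi}\sin\eta=\ee^{\ii\eta}\sin\chi$ gives
\begin{equation}\label{eq:triangle}
1+t\tau=\rho\,\ee^{\ii\eta},\qquad t=\frac{\sin\eta}{|\tau|\sin(\chi-\eta)}>0,\qquad
\rho=\frac{\sin\chi}{\sin(\chi-\eta)}>0 .
\end{equation}
For a large integer $N$, one of the numbers $\eta=(2\psi+2\pi l)/N$, $l\in\mathbb Z$, is so close to $\chi-\pi/2$ that $0<\eta<\chi$ and $\rho<\sigma'$. Let $n=mN$ and $S=t\sum_{l=0}^{m-1}\Pi^{lN}$. Then $s_{ij}=t$ if $i\equiv j\pmod N$ and $s_{ij}=0$ otherwise, so $S\in\mathcal F_m$. Moreover, $P=p(\Pi)$ with
$$
p(\zeta)=1+t\sum_{l=0}^{m-1}\zeta^{lN}-\rho\zeta ,
$$
and $p(\ee^{\ii\eta})=0$ by \eqref{eq:triangle}. By Lemma~\ref{lem:circ}(i), $P_z$ is singular for $z=\ee^{\ii n\eta}$, and Lemma~\ref{lem:fail} applies.
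\end{proof}

\begin{rem}
For $m\ge3$ we may take $\rho<1$. Then $\|B\|<\lambda_{\min}(A)$, so \eqref{eq:gave} is uniquely solvable for every $b$. The threshold $\sin(\pi/m)$ thus comes from the iteration and not from a loss of solvability.
\end{rem}

Next we measure $B$ in the spectral norm, which accounts for cancellation among its entries. For $n\ge2$ define
\begin{equation}\label{eq:cn}
\kappa_n=\frac1n\sum_{l=0}^{n-1}\csc\frac{(2l+1)\pi}{2n}>1,\qquad
c_n=\min\Bigl\{\sin\frac\pi n,\ \frac1{\kappa_n}\Bigr\}.
\end{equation}

\begin{lem}\label{lem:trunc}
Let $m=n\ge2$ in \eqref{eq:nu}. For $X\in\R^{n\times n}$, $|z|=1$ and $z\ne1$,
$$
c_n\,|\nu(z)|\,\|X_z\|\le\|X\|\re\nu(z).
$$
\end{lem}

\begin{proof}
Let $z=\ee^{2\ii\beta}$ with $0<\beta<\pi$, and let $\omega=\pi/2-\beta$. The matrix $X_z$ is the entrywise product of $J_z$ and $X$. With the unitary matrices $\Phi_l=\diag(f_l)$, formula \eqref{eq:J} gives
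\begin{equation}\label{eq:avg}
X_z=\frac1n\sum_{l=0}^{n-1}\tau_l\,\Phi_lX\Phi_l^*,\qquad
\|X_z\|\le\kappa(\omega)\|X\|,\quad\text{where }\kappa(\omega)=\frac1n\sum_{l=0}^{n-1}|\tau_l| .
\end{equation}
Let $j$ range over $1-n,3-n,\dots,n-1$. Then $|\tau_l|=(-1)^l\sin(n\beta_l)/\sin\beta_l=(-1)^l\sum_j\ee^{\ii j\beta_l}$. For fixed $j$, the sum over $l$ is geometric, and the $n$th power of its ratio $-\ee^{\ii j\pi/n}$ is $-1$. Therefore
$$
\kappa(\omega)=\frac1n\sum_j\frac{2\ee^{\ii j\beta/n}}{1+\ee^{\ii j\pi/n}}
=\frac1n\sum_j\frac{\cos(j\omega/n)}{\cos(j\pi/(2n))}.
$$
The last expression is even in $\omega$, equals $\kappa_n$ at $0$, and equals $1$ at $\pi/2$. By \eqref{eq:sector}, it suffices to show that $\kappa(\omega)/\cos\alpha\omega$ attains its maximum over $[0,\pi/2]$ at an endpoint. Indeed, its endpoint values are $\kappa_n$ and $1/\sin(\pi/n)$.

The derivative of this quotient has the sign of $\delta=\kappa'\cos\alpha\omega+\alpha\kappa\sin\alpha\omega$. We have $\delta(0)=0$ and $\delta'=(\kappa''+\alpha^2\kappa)\cos\alpha\omega$, and
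$$
\frac{\kappa''+\alpha^2\kappa}{\cos((n-1)\omega/n)}
=\frac1{n^3}\sum_j\frac{(n-2)^2-j^2}{\cos(j\pi/(2n))}\cdot\frac{\cos(j\omega/n)}{\cos((n-1)\omega/n)} .
$$
The terms with $|j|=n-1$ are constant. In the other terms the coefficient is positive, and the quotient of cosines is nondecreasing on $[0,\pi/2]$, as its logarithmic derivative shows. Hence $\delta'$ can change sign only from negative to positive. Since $\delta(0)=0$, the same holds for $\delta$, and the maximum is attained at an endpoint.
\end{proof}

\begin{thm}\label{thm:norm}
Let $n\ge2$, $H=\frac12(A+A^\top)$ and $K=\frac12(A-A^\top)$. If
\begin{equation}\label{eq:normcond}
\|K\|+\|B-\Gamma\|<c_n\,\lambda_{\min}(H-|\Gamma|)
\end{equation}
for some diagonal matrix $\Gamma$, then $D_A>|D_B|$ and the GGS method is linearly convergent. In particular, this holds if $A$ is symmetric and $\|B\|<c_n\lambda_{\min}(A)$.

Conversely, for every $n\ge2$ and $c>c_n$ there are a symmetric positive definite $A\in\R^{n\times n}$ and a matrix $B$, with $D_A>|D_B|$ and $\|B\|<c\,\lambda_{\min}(A)$, for which the method fails.
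\end{thm}

\begin{proof}
Put $\lambda=\lambda_{\min}(H-|\Gamma|)$, $S=H-|\Gamma|-\lambda I\in\mathcal F_n$ and $V=B-\Gamma$. Then
$$
A=S+\lambda I+|\Gamma|+K,\qquad B=\Gamma+V,\qquad \|V\|<\lambda .
$$
For diagonal $D$ with $|D|\le I$ we get $x^\top(A-BD)x\ge(\lambda-\|V\|)\|x\|^2$. This gives $D_A>|D_B|$ and, by Lemma~\ref{lem:unique}, unique solvability.

We apply Lemma~\ref{lem:coercive} with $m=n$ and $W=\Lambda_1=\Lambda_2=I$. Then $y=e$ and (a) is clear. Let $d^{(k)}=|x^*+y^{(k)}|-|x^*|$. By \eqref{eq:yr},
$$
\hat r=S_z\hat y+\lambda\hat y+(|\Gamma|\hat y-\Gamma\hat d)+K_z\hat y-V_z\hat d .
$$
Write $\mathcal E=\sum_j\|y_j\|_\nu^2$. By Lemma~\ref{lem:three}(ii), $\sum_j\|d_j\|_\nu^2\le\mathcal E$. Each component of $|\Gamma|y^{(k)}-\Gamma d^{(k)}$ is a nondecreasing function of the corresponding component of $y^{(k)}$, vanishing at $0$. By Lemma~\ref{lem:three}(iii), this term makes a nonnegative contribution to $\sum_i(\nabla y_i,r_i)$. By Lemma~\ref{lem:trunc} and the Cauchy--Schwarz inequality,
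$$
\Bigl|\int\bar\nu\,\hat y^*V_z\hat d\,\Bigr|\le\frac{\|V\|}{c_n}\int\|\hat y\|\,\|\hat d\|\re\nu\le\frac{\|V\|}{c_n}\,\mathcal E ,
$$
and the term with $K$ is bounded in the same way. With \eqref{eq:key2} we obtain
$$
\sum_i(\nabla y_i,r_i)\ge\Bigl(\lambda-\frac{\|K\|+\|V\|}{c_n}-\frac{2\varepsilon}\sigma\|U_S\|\Bigr)\mathcal E .
$$
By \eqref{eq:normcond}, this proves (b) for small $\varepsilon$.

For the converse, first let $c>1/\kappa_n$. Take $z=-1$ in Lemma~\ref{lem:circ}(ii), and define a unitary matrix $O$ by $O\bar f_l=(|\tau_l|/\tau_l)\bar f_l$. It is real, because $\bar f_l=f_{n-1-l}$ and $\bar\tau_l=\tau_{n-1-l}$. Since $\Phi_l^*\one=\bar f_l$ and $\Phi_l\bar f_l=\one$, formula \eqref{eq:avg} gives $O_{-1}\one=\kappa_n\one$. For $A=I$ and $B=O/\kappa_n$ we have $\|B\|=1/\kappa_n<1$ and $P_{-1}\one=0$, so the method fails by Lemma~\ref{lem:fail}.

The remaining case is $\sin(\pi/n)<c\le1/\kappa_n$, which forces $n\ge3$ and $c<1$. Use \eqref{eq:triangle} with $m=n$ and $\eta=\chi-\pi/2$, so that $\rho=\sin\chi$, and put $\zeta=\ee^{2\ii\psi}$. For $a\in\mathbb C$, let $p_a$ be the real polynomial of degree less than $n$ that takes the values $a$ and $\bar a$ at $\ee^{2\pi\ii/n}$ and $\ee^{-2\pi\ii/n}$, and vanishes at the other $n$th roots of unity. Then $\|p_a(\Pi)\|=|a|$. As $\psi\uparrow\pi/n$, the real-linear map $a\mapsto p_a(\zeta)$ tends to the identity, and $\rho\to\sin(\pi/n)$. So we can choose $\psi$ and $a$ with $p_a(\zeta)=\rho\ee^{\ii\eta}$ and $|a|<c$. Let $A=I+tJ$ and $B=p_a(\Pi)$. Then $\lambda_{\min}(A)=1$ and $\|B\|<c<1$. By Lemma~\ref{lem:circ}(i), $P_z$ is singular for $z=\zeta^n$, and the method fails.
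\end{proof}

\begin{rem}
We have $c_2=1/\sqrt2$, $c_3=3/5$, and $c_n=\sin(\pi/n)$ for all $n\ge7$. To see the last claim, use the convexity of the cosecant to bound the terms $1\le l\le n-2$ of \eqref{eq:cn} by an integral. This gives $\kappa_n\le\frac2n\csc\frac\pi{2n}+\frac2\pi\ln\cot\frac\pi{2n}$. Hence $\kappa_n\sin(\pi/n)\le(4+2\ln(2n/\pi))/n$, which is less than $1$ for $n\ge7$.
\end{rem}

We turn finally to column dominance and the infinity norm condition. Call a real matrix polynomial $\sum_lE_lz^l$ \emph{column dominant} if
$$
(E_0)_{jj}>\sum_{(l,i)\ne(0,j)}|(E_l)_{ij}|\qquad\text{for every } j.
$$

\begin{thm}\label{thm:lp}
Let $D_A>|D_B|$. If there is a real $n\times n$ matrix polynomial $R(z)$ such that $R(z)P_z$ and $R(z)Q_z$ are both column dominant, then the GGS method is linearly convergent.
\end{thm}

\begin{proof}
Let $d=1+\deg R$, $R(z)P_z=\sum_{l=0}^dE_lz^l$ and $R(z)Q_z=\sum_{l=0}^dF_lz^l$. By continuity there are $\gamma,\theta\in(0,1)$ such that $\sum_{(l,i)\ne(0,j)}\theta^{-l}|(E_l)_{ij}|\le\gamma(E_0)_{jj}$ for all $j$, and likewise for the $F_l$.

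Take two sequences $x^{(k)}$ and $\tilde x^{(k)}$ satisfying \eqref{eq:ggs} with the same $b$. Put $u^{(k)}=x_+^{(k)}-\tilde x_+^{(k)}$ and $v^{(k)}=x_-^{(k)}-\tilde x_-^{(k)}$. Then $u_j^{(k)}v_j^{(k)}\ge0$, and combining $d$ consecutive equations \eqref{eq:ggs} with the coefficients of $R$ gives
$$
\sum_{l=0}^d\bigl(E_lu^{(k-l)}+F_lv^{(k-l)}\bigr)=0,\qquad k\ge d .
$$
Row $i$ of this identity yields
$$
a_i^{(k)}:=(E_0)_{ii}|u_i^{(k)}|+(F_0)_{ii}|v_i^{(k)}|
\le\sum_{(l,j)\ne(0,i)}\Bigl(|(E_l)_{ij}|\,|u_j^{(k-l)}|+|(F_l)_{ij}|\,|v_j^{(k-l)}|\Bigr).
$$
Multiply by $\theta^{-k}$ and sum over $i$ and over $d\le k\le T$. We obtain
$$
\sum_{k=d}^T\theta^{-k}\|a^{(k)}\|_1\le\gamma\sum_{k=0}^T\theta^{-k}\|a^{(k)}\|_1,
\quad\text{so}\quad
\theta^{-T}\|a^{(T)}\|_1\le\frac1{1-\gamma}\sum_{k=0}^{d-1}\theta^{-k}\|a^{(k)}\|_1 .
$$
Since one sweep is Lipschitz, $\|x^{(k)}-\tilde x^{(k)}\|\le C\theta^k\|x^{(0)}-\tilde x^{(0)}\|$ with $C$ independent of $b$. The choice $\tilde x^{(k)}=x^{(k+1)}$ shows that $x^{(k)}$ converges, and its limit solves \eqref{eq:gave}. Taking $\tilde x^{(k)}$ constantly equal to an arbitrary solution gives uniqueness and the required estimate.
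\end{proof}

\begin{rem}
With $R=I$, the hypothesis is strict column diagonal dominance of $A-B$ and $A+B$, an assumption of the type used in \cite{mega2019}. For $B=0$ the hypothesis holds whenever the classical Gauss--Seidel method converges. Indeed, with $G=M_A^{-1}U_A$ and $R(z)=\sum_{l<d}z^lG^lM_A^{-1}$ we get $R(z)A_z=I-z^dG^d$, which is column dominant for large $d$.
\end{rem}

\begin{rem}
In \cite[Theorem~3.1]{llcc2025} it is assumed that $D_A>|D_B|$, that $D_A-|L_A|-D_B-|L_B|$ is strictly row diagonally dominant, and that
\begin{equation}\label{eq:printed}
\|M_A^{-1}U_A\|_\infty+\|M_A^{-1}U_B\|_\infty+\|M_A^{-1}(D_B+|L_B|)\|_\infty<1 .
\end{equation}
These assumptions do not imply uniqueness. They hold for
$$
A=\begin{pmatrix}12&4\\6&12\end{pmatrix},\qquad B=\begin{pmatrix}6&0\\-3&-6\end{pmatrix},
$$
where the three norms are $\frac13$, $0$ and $\frac12$. Yet $x=s(2,-3)^\top$ solves \eqref{eq:gave} with $b=0$ for every $s\ge0$.

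The statement becomes true when $D_B+|L_B|$ is replaced by $M_B$ in \eqref{eq:printed}. In that form it follows from Theorem~\ref{thm:lp}, without the row dominance assumption. The nonnegative matrix $Y=|M_A^{-1}U_A|+|M_A^{-1}U_B|+|M_A^{-1}M_B|$ then has spectral radius less than $1$. So $w^\top Y<w^\top$ for some $w>0$, and $R=\diag(w)M_A^{-1}$ satisfies the hypothesis.
\end{rem}

\section{Examples}\label{sec:ex}
We apply the results to the two kinds of problem used for the experiments in \cite{llcc2025}.

\subsection{GAVEs obtained from an LCP}
The LCP with data $M\in\R^{n\times n}$ and $q\in\R^n$ is equivalent to \eqref{eq:gave} with $A=M+\Omega$, $B=\Omega-M$ and $b=-q$, where $\Omega$ is a positive diagonal matrix. Its solutions are the vectors $2x_+$. We assume that $M$ has a positive diagonal, so that $D_A>|D_B|$.

Here $P=2M$ and $Q=2\Omega$, and \eqref{eq:ggs} gives
$$
(x_i^{(k)})_+=\frac1{m_{ii}}\Bigl(-\frac{q_i}2-\sum_{j<i}m_{ij}(x_j^{(k)})_+-\sum_{j>i}m_{ij}(x_j^{(k-1)})_+\Bigr)_+ .
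$$
Thus $2x^{(k)}_+$ is the projected Gauss--Seidel sequence, which does not involve $\Omega$. This explains the independence of $\Omega$ that was observed numerically, and left for further study, in \cite[Example~4.2]{llcc2025}.

\begin{exam}
Take $\Lambda_1=2I$, $\Lambda_2=0$ and $Z=[WM-S]$ in Theorem~\ref{thm:main}. The GGS method is linearly convergent for every $\Omega$ if
$$
[WM-S]_{\sin(\pi/m)}\ \text{ is positive definite}
$$
for some $m\ge2$, some $S\in\mathcal F_m$ and some positive diagonal $W$. The choice $m=2$, $S=0$ gives the $H$-matrix case \cite{ahn1981}. For symmetric positive definite $M$, the choice $m=\max(n,2)$, $W=I$, $S=M-\lambda_{\min}(M)I$ gives the Gauss--Seidel case of \cite{crye1971}. The condition also admits nonsymmetric $M$ with an arbitrarily large summand from $\mathcal F_m$.
\end{exam}

\subsection{GAVEs with a possibly singular $B$}
\begin{exam}
Let $n\ge3$ and $t\ge1$. Let $\Delta\in\R^{(n-2)\times n}$ be the second difference matrix, whose $i$th row has the entries $1,-2,1$ in positions $i,i+1,i+2$, and put
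$$
A=I+t\Delta^\top\Delta .
$$
Let $B$ be any matrix with zero diagonal and $\max\{\|B\|_1,\|B\|_\infty\}<\sqrt3/2$. A singular example is given by $b_{i,i+1}=0.86$, with all other entries zero. Since $S=t\Delta^\top\Delta\in\mathcal F_3$ and $\frac{\sqrt3}2I-|B|$ is positive definite, Corollary~\ref{cor:main} gives linear convergence for all $n$ and $t$.

On the other hand, $\langle A\rangle$ is symmetric and $\one^\top\langle A\rangle\one=n-4t(n-2)<0$, so $A$ is not an $H$-matrix. Hence \eqref{eq:old} holds for no $B$. For the same reason, no positive row scaling makes both $A-B$ and $A+B$ strictly column diagonally dominant. The first row of $M_A^{-1}U_A$ has absolute sum $3t/(1+t)>1$, so \eqref{eq:printed} and its corrected form are also violated.
\end{exam}

\section{Conclusion}\label{sec:con}
The $M$-matrix condition and the symmetric positive definite condition for the GGS method belong to one family of sufficient conditions, indexed by the factor width $m$ of a symmetric summand of the row-scaled matrix. A fractional difference of order $1-2/m$ yields linear convergence with the constant $\sin(\pi/m)$, and circulant examples show that no larger constant is possible. For symmetric positive definite $A$, the same argument determines the optimal bound on $\|B\|/\lambda_{\min}(A)$ in every dimension $n\ge2$. A characterization of all pairs $(A,B)$ for which the method converges is not obtained here.

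\end{document}
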